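\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\N}{\mathbb N}
\newcommand{\G}{\mathbb G}

\begin{document}
\title{Directed Information on Abstract Spaces: Convexity, Choice of Kernels and Medial Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Directed information is commonly treated as a functional of two causally conditioned distributions, concave in that of the input and convex in that of the channel. On uncountable alphabets the latter determines the one-step channel kernels only up to null sets, and feedback can steer the system into those sets. We ask whether the kernels can be selected, once for each channel, so that directed information is convex. The only normalization we impose is that memoryless channels keep their memoryless kernels.

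For real alphabets we show that no selection of Borel kernels achieves this, even up to a bounded error and for four channel uses. A selection of universally measurable kernels that achieves it exists if and only if a medial limit exists, a statement independent of ZFC. For arbitrary Polish alphabets with at least two letters each, the answer for Borel kernels depends only on the number of uncountable input alphabets preceded by an uncountable output alphabet. It is positive if there is none, independent of ZFC if there is one, and negative if there are two or more. Concavity in the input holds under every selection.
\end{abstract}

\section{Introduction}

Directed information \cite{marko,massey} is the basic information measure of systems with feedback. Let inputs and outputs be generated in the order $X_0,Y_0,X_1,Y_1,\ldots$ by stochastic kernels $p_i(dx_i|x^{i-1},y^{i-1})$ and $q_i(dy_i|y^{i-1},x^i)$. Then
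\begin{equation}\label{di}
I(X^n\to Y^n)=\sum_{i=0}^n I(X^i;Y_i|Y^{i-1}).
\end{equation}
Feedback capacity leads to maximizing \eqref{di} over the $p_i$ \cite{tm}, and nonanticipative rate distortion theory to minimizing it over the $q_i$. On finite alphabets both problems become convex in the causally conditioned distributions
\begin{equation}\label{compound}
P_n(dx^n|y^{n-1})=\otimes_{i=0}^n p_i(dx_i|x^{i-1},y^{i-1}),\qquad
Q_n(dy^n|x^n)=\otimes_{i=0}^n q_i(dy_i|y^{i-1},x^i),
\end{equation}
because the joint mass function is the product $P_nQ_n$; see \cite{paw}. Charalambous and Stavrou \cite{cs} carry this point of view to Polish alphabets. They regard \eqref{di} as a functional of the consistent families $\bP=\{P_n\}$ and $\bQ=\{Q_n\}$, and state that it is concave in $\bP$ and convex in $\bQ$ \cite[Theorem III.3]{cs}. The extension to Polish alphabets is also reported in the recent monograph \cite[Remark 2.1]{tsur}.

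On uncountable alphabets there is a difficulty. The family $\bQ$ determines $q_i$ only outside a null set of outputs which varies with the input, and an encoder that sees the output can choose an input whose null set contains it. Contrary to \cite[Section II]{cs}, the pair $(\bP,\bQ)$ therefore need not determine the joint law. This phenomenon is known in other fields. Gill and Robins \cite{gr} met it in causal inference and resolved it by continuity assumptions. Stein and Sz\'eles \cite{ss} used it to show that Borel kernels do not embed in a traced monoidal category.

These results show that different choices of kernels disagree. They leave open the obvious repair, which is to make one good choice for each channel. We call such a choice a \emph{rule}, and require only that it give memoryless channels their memoryless kernels. It may otherwise depend on the channel in any way. The question of this paper is \emph{whether some rule makes directed information a convex functional of the channel}. The results are as follows.
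\begin{itemize}
\item[R1)] Under every rule, directed information depends on the input kernels only through $\bP$, and is concave in $\bP$.
\item[R2)] If all alphabets are uncountable, no rule with Borel kernels makes it convex in $\bQ$. Already for $n=3$, convexity fails by arbitrarily large amounts.
\item[R3)] For the same alphabets, some rule with universally measurable kernels makes it convex if and only if a \emph{medial limit} exists. This is a universally measurable, finitely additive probability on the subsets of $\N$ that vanishes on finite sets. Its existence follows from the continuum hypothesis (CH) \cite{meyer} and is not provable in ZFC \cite{larson}.
\item[R4)] For Polish alphabets with at least two letters each, let $d$ count the uncountable input alphabets preceded by an uncountable output alphabet. A convex Borel rule exists if $d=0$, and does not exist if $d\ge2$. If $d=1$, its existence is independent of ZFC.
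\end{itemize}
Here and below, independence statements presuppose that ZFC is consistent.

The negative results rest on two observations. First, an encoder can convert the probability of any output event into directed information, and so convexity forces certain closed-loop probabilities to be affine in the channel. They then define a finitely additive measure on $\N$. Second, causality forces the kernels of a \emph{single} channel to list all values of that measure, which must therefore be as measurable as the kernels are. The positive results use generalized limits of averages, a classical device in the theory of liftings \cite{it}. Medial limits were used by Nutz \cite{nutz} for a related purpose, to define one stochastic integral under many mutually singular laws.

Section~\ref{s:def} defines rules. Section~\ref{s:main} states the main theorems. Section~\ref{s:nec} derives the consequences of convexity, and Section~\ref{s:con} constructs convex rules.

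\section{Consistent Families and Their Factorizations}\label{s:def}

\noindent{\bf Notations and Preliminaries.}
Throughout, the alphabets $\X_i,\Y_i$, $i=0,1,\ldots$, are Polish spaces with at least two points. Two points of each are labelled $0$ and $1$. We write $\Y_{i,n}=\Y_i\times\cdots\times\Y_n$, and $\mathcal M_1(\mathcal Z)$ for the probability measures on $\mathcal Z$. We abbreviate ``universally measurable'' to u.m. The facts quoted from measure theory and set theory are collected in Appendix~\ref{a:back}.

\medskip\noindent{\bf Channels and Encoders.}
A \emph{channel} $\bQ$ is a sequence of Borel kernels $Q_n(dy^n|x^n)$ such that $Q_n(\cdot|x^n)$ is the marginal of $Q_{n+1}(\cdot|x^{n+1})$ on $\Y_{0,n}$, for every $x^{n+1}$. An \emph{input family} $\bP=\{P_n(dx^n|y^{n-1})\}$ is defined in the same way. These are conditions {\bf C2} and {\bf C1} of \cite{cs}, and both classes are convex.

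A \emph{factorization} of $\bQ$ is a sequence $q=\{q_i\}$ of u.m.\ kernels satisfying \eqref{compound} for every $n$ and every $x^n$, and likewise for $\bP$. Borel factorizations always exist. By uniqueness of conditional distributions, two factorizations of $\bQ$ satisfy
\begin{equation}\label{ae}
q_i(\cdot|y^{i-1},x^i)=q_i'(\cdot|y^{i-1},x^i)\quad\text{for every $x^i$ and $Q_{i-1}(\cdot|x^{i-1})$-a.e.\ $y^{i-1}$}.
\end{equation}

An \emph{encoder} is any sequence $p=\{p_i\}$ of u.m.\ input kernels. It is \emph{deterministic}, and is denoted by $f$, if $X_i=f_i(Y^{i-1})$. We write $p\otimes q$ for the joint law and $I_n(p,q)$ for \eqref{di}. Let $\nu_n$ be the law of $Y^n$, and let $P_n\otimes\nu_n$ be the measure $\nu_n(dy^n)P_n(dx^n|y^{n-1})$. For fixed kernels, the chain rule of relative entropy gives \cite[Remark III.1 and Theorem IV.1]{cs}
\begin{align}
I_n(p,q)&=\mathbb D\big((p\otimes q)_{0,n}\,\|\,P_n\otimes\nu_n\big)\label{kl}\\
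&=\sum_{i=0}^n\min_{V_i}\ \mathbb E\,\mathbb D\big(q_i(\cdot|Y^{i-1},X^i)\,\|\,V_i(\cdot|Y^{i-1})\big).\label{var}
\end{align}

\begin{remark}(The factorization matters)
The following is the diagonal example of \cite{ss} with a message added. Let $Y_0$ be uniform on $[0,1]$. The prescriptions $Y_1=0$ and $Y_1=X_0\mathbf 1\{X_1=Y_0\}$ define the same channel, since they agree almost surely for each fixed input. If $X_0$ is a fair bit and $X_1=Y_0$, they give $I(X^1\to Y^1)=0$ and $\log2$, respectively.
\end{remark}

\begin{definition}(Rules)
A \emph{rule} assigns to every channel $\bQ$ a factorization $q^{\bQ}$, subject to the following condition.

\noindent{\bf CM}: If $Q_n(dy^n|x^n)=\prod_{i=0}^nW_i(dy_i|x_i)$ for all $n$, then $q_i^{\bQ}=W_i$ for all $i$.

\noindent The rule is \emph{Borel} if every kernel $q_i^{\bQ}$ is Borel. It is \emph{affine} if $\bQ\mapsto p\otimes q^{\bQ}$ is affine for every encoder $p$. It is \emph{convex} if $\bQ\mapsto I_n(p,q^{\bQ})$ is convex for every $n$ and every Borel encoder $p$.
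\end{definition}

No measurability of $\bQ\mapsto q^{\bQ}$ is assumed.

\begin{lemma}\label{l:det}
\noindent 1) A rule is affine if the law of $Y^n$ under $f\otimes q^{\bQ}$ is affine in $\bQ$ for every $n$ and every deterministic $f$.

\noindent 2) Suppose $f_0,\ldots,f_n$ have countable ranges, and put $D(x^n)=\{y^n:f_i(y^{i-1})=x_i,\ i\le n\}$. For every factorization $q$ of $\bQ$,
\begin{equation}\label{count}
(f\otimes q)\{Y^n\in A\}=\sum_{x^n}Q_n\big(A\cap D(x^n)\,|\,x^n\big).
\end{equation}

\noindent 3) Every affine rule is convex.
\end{lemma}
\begin{proof}
1) Generate $X_i$ as a Borel function of the measure $p_i(\cdot|X^{i-1},Y^{i-1})$ and an independent uniform variable $\xi_i$. Conditioning on $(\xi_i)$ writes $p\otimes q$ as an average of laws $f\otimes q$, over a family of deterministic encoders that does not depend on $q$.

2) On $D(x^n)$ the kernels used in the loop are $q_i(\cdot|y^{i-1},x^i)$. The probability of $A\cap D(x^n)$ is therefore the iterated integral \eqref{compound}. Sum over $x^n$.

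3) Both arguments of the relative entropy in \eqref{kl} are affine in $\bQ$, and relative entropy is jointly convex.
\end{proof}

\section{Concavity and Convexity of Directed Information}\label{s:main}

\subsection{Concavity in the Input Family}

The ambiguity of the input kernels turns out to be harmless.

\begin{theorem}(Concavity)\label{t:concave}
Fix a factorization $q$ of a channel. Then $I_n(p,q)$ has the same value for all factorizations $p$ of an input family $\bP$, and this value is concave in $\bP$.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:concave}.
\end{proof}

Every rule thus defines a functional $\mathbb I_n(\bP,\bQ)=I_n(p,q^{\bQ})$, which is concave in $\bP$. The rule is convex precisely when all these functionals are convex in $\bQ$.

\subsection{Convexity in the Channel}

Call a time $j\ge1$ \emph{critical} if $\X_j$ and $\Y_{0,j-1}$ are both uncountable. Let $d\le\infty$ be the number of critical times.

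\begin{theorem}(Existence of convex rules)\label{t:main}

\noindent{\bf Part A.} If $d=0$, every rule is affine and convex.

\noindent{\bf Part B.} Let $d=1$. Under CH there is an affine Borel rule. If there is a convex Borel rule, then Lebesgue measure has a Borel linear lifting. Consequently, the existence of a convex Borel rule is independent of ZFC.

\noindent{\bf Part C.} Let $d\ge2$. No Borel rule is convex. Moreover, the following are equivalent, and are independent of ZFC.
\begin{itemize}
\item[(i)] There is a convex rule.
\item[(ii)] There is an affine rule.
\item[(iii)] There is a medial limit.
\end{itemize}

\noindent{\bf Part D.} Let all alphabets be uncountable. Consider any Borel rule or, if there is no medial limit, any rule. For every $c<\infty$ there are $\bP,\bQ^1,\bQ^2$ and $\lambda\in(0,1)$ that violate
\begin{equation}\label{near}
\mathbb I_3\big(\bP,\lambda\bQ^1+(1-\lambda)\bQ^2\big)\le\lambda\mathbb I_3(\bP,\bQ^1)+(1-\lambda)\mathbb I_3(\bP,\bQ^2)+c,
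\end{equation}
with all three values finite.
\end{theorem}
\begin{proof}
At a noncritical time, $f_i$ has a countable domain or a countable codomain. Part A therefore follows from Lemma~\ref{l:det}. Part B follows from Theorems~\ref{t:lift}, \ref{t:ch} and \ref{t:bs}. In Part C, (iii) implies (ii) by Theorem~\ref{t:aff}, (ii) implies (i) by Lemma~\ref{l:det}, and (i) implies (iii) by Theorem~\ref{t:med}. Independence is Theorem~\ref{t:ml}. The assertion about Borel rules, and Part D, follow from Theorem~\ref{t:med} and Lemma~\ref{l:noborel}.
\end{proof}

\begin{remark}(What remains valid)
Suppose two channels are given together with their kernels. Their mixture can be factorized by Bayes' rule, as in Appendix~\ref{a:concave} with inputs and outputs exchanged, and the convexity inequality of \cite{cs} then holds. The kernels so obtained depend on how the mixture was decomposed. Theorem~\ref{t:main} concerns the stronger assertion that directed information is a convex functional of $\bQ$ itself.
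\end{remark}

\section{Consequences of Convexity}\label{s:nec}

In this section $d\ge1$ and a rule is fixed. Let $s$ be the first time with $\Y_s$ uncountable, and let $t_1>s$ be the first critical time. Let $t_2$ be the second critical time if $d\ge2$, and $t_2=t_1+1$ otherwise. Put $t_3=t_2+1$. When all alphabets are uncountable, these times are $0,1,2,3$.

Only Borel structures matter here. We identify $\Y_s$ and $\X_{t_1}$ with the group $\G=\{0,1\}^{\N}$ under addition modulo two, and denote its Haar measure by $m$. Fix a Borel map $\psi:\X_{t_3}\to\Y_{t_3}$ which is injective on a set $\Gamma\supseteq\{0,1\}$. When all alphabets are uncountable, take $\Gamma$ infinite.

We use the following hypothesis.

\medskip\noindent{\bf H}: Either the rule is convex, or all alphabets are uncountable and, for some $c<\infty$, \eqref{near} holds whenever its three values are finite.

\subsection{Closed-Loop Probabilities Are Affine}

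Let $\mathcal D$ be the convex set of channels under which, for every fixed input sequence, $Y_s$ has law $m$ and almost surely
\[
Y_{t_1},Y_{t_2}\in\{0,1\},\qquad Y_{t_3}=\psi(X_{t_3}),\qquad Y_i=0\ \text{ at all other times}.
\]
Let $\bQ^*\in\mathcal D$ be the memoryless channel in which $Y_{t_1}$ and $Y_{t_2}$ are fair bits. Every $\bQ\in\mathcal D$ satisfies $Q_n(\cdot|x^n)\le4Q^*_n(\cdot|x^n)$. Hence
\begin{equation}\label{center}
\bQ^*=\tfrac14\bQ+\tfrac34\bQ',\qquad\text{where }\bQ'=\tfrac13(4\bQ^*-\bQ)\in\mathcal D.
\end{equation}

\begin{lemma}\label{l:aff}
Assume {\bf H}. For every deterministic Borel encoder $f$ and every Borel set $A\subseteq\Y_{0,t_2}$, the probability $a(\bQ)=(f\otimes q^{\bQ})\{Y^{t_2}\in A\}$ is affine on $\mathcal D$.
\end{lemma}
\begin{proof}
Put $c=0$ if the rule is convex. Choose $M\ge2$ points of $\Gamma$. Let the encoder $p^A$ follow $f$ up to time $t_2$. At time $t_3$ it sends one of the $M$ points uniformly at random if $Y^{t_2}\in A$, and sends $0$ otherwise. Put $\Phi_A(\bQ)=I_{t_3}(p^A,q^{\bQ})$.

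For $i\le t_2$ the input $X^i$ is a function of $Y^{i-1}$, so only the last term of \eqref{di} survives. It is at most $H(X_{t_3}|Y^{t_2})$. Thus
\[
\Phi_A(\bQ)\le a(\bQ)\log M,\qquad \Phi_{A^c}(\bQ)\le(1-a(\bQ))\log M.
\]
By {\bf CM}, both bounds are equalities at $\bQ^*$. The sum of the two gaps is $\Delta=\log M-\Phi_A-\Phi_{A^c}$. Applying {\bf H} to \eqref{center}, for each of the two encoders, gives
\[
0=\Delta(\bQ^*)\ge\tfrac14\Delta(\bQ)+\tfrac34\Delta(\bQ')-2c.
\]
So $\Delta\le8c$ on $\mathcal D$, and $a\log M-8c\le\Phi_A\le a\log M$. A second application of {\bf H} gives
\[
a\big(\lambda\bQ^1+(1-\lambda)\bQ^2\big)\le\lambda a(\bQ^1)+(1-\lambda)a(\bQ^2)+\frac{9c}{\log M}.
\]
Either $c=0$, or $M$ can be arbitrarily large. Hence $a$ is convex. The same argument for $A^c$ shows that $1-a$ is convex.
\end{proof}

\subsection{Linear Liftings}

For $z\in\G$ and $S\in\X_{t_2}$, let $f^{z,S}$ be the encoder
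\[
X_{t_1}=Y_s+z,\qquad X_{t_2}=S,\qquad X_i=0\ \text{ at all other times}.
\]
Put $U=Y_s+X_{t_1}$. For a channel in $\mathcal D$, the variable $U$ has law $m$ under every fixed input, whereas $U=z$ under $f^{z,S}$.

For a Borel function $g:\G\to[0,1]$, let $\bQ_g\in\mathcal D$ be the channel in which $Y_{t_1}=1$ with conditional probability $g(U)$, and $Y_{t_2}=0$. This channel depends only on the class of $g$ in $L^\infty(m)$, and it depends on that class affinely. Define
\begin{equation}\label{Lambda}
\Lambda_z(g)=(f^{z,S}\otimes q^{\bQ_g})\{Y_{t_1}=1\}=\int\gamma(y,y+z)\,m(dy).
\end{equation}
Here $\gamma(y,x)$ is the mass that $q^{\bQ_g}_{t_1}$ gives to $1$ at the history with $y_s=y$, $x_{t_1}=x$, and zeros elsewhere. Since $t_1<t_2$, the value \eqref{Lambda} does not depend on $S$.

By \eqref{ae}, for every $x$ we have $\gamma(y,x)=g(y+x)$ for $m$-a.e.\ $y$. The function $\gamma$ is u.m., and $(y,z)\mapsto(y,y+z)$ preserves $m\times m$. Fubini's theorem therefore gives, for each $g$,
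\begin{equation}\label{repr}
\Lambda_z(g)=g(z)\quad\text{for $m$-a.e.\ }z.
\end{equation}
By {\bf CM}, $\Lambda_z(0)=0$ and $\Lambda_z(1)=1$. Under {\bf H}, Lemma~\ref{l:aff} shows that $\Lambda_z$ is affine for \emph{every} $z$. It then extends to a positive linear functional on $L^\infty(m)$.

\begin{theorem}(Convexity gives a lifting)\label{t:lift}
If $d\ge1$ and there is a convex Borel rule, then Lebesgue measure has a Borel linear lifting.
\end{theorem}
\begin{proof}
For a Borel rule, \eqref{Lambda} is Borel in $z$. By \eqref{repr}, $g\mapsto(z\mapsto\Lambda_z(g))$ is a Borel linear lifting for $m$. Some Borel isomorphism of $\G$ onto $[0,1]$ carries $m$ to Lebesgue measure.
\end{proof}

\subsection{Medial Limits}

So far nothing is known about the regularity of $\Lambda_z(g)$ in $g$, since the rule treats different channels separately. A second critical time supplies this regularity.

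\begin{theorem}(Convexity gives a medial limit)\label{t:med}
If $d\ge2$ and a rule satisfies {\bf H}, then there is a medial limit. If the rule is Borel, then this medial limit is a Borel function.
\end{theorem}
\begin{proof}
Identify $\X_{t_2}$ with the space $2^{\N}$ of subsets of $\N$. The group $\G$ has countably many clopen sets. By \eqref{repr} we can fix $z$ such that
\begin{equation}\label{clopen}
\Lambda_z(\mathbf 1_C)=\mathbf 1_C(z)\quad\text{for every clopen }C\subseteq\G.
\end{equation}
For a Borel set $F\subseteq\G\times2^{\N}$, let $\mathbf R_F\in\mathcal D$ be the channel with $Y_{t_1}=0$ and $Y_{t_2}=\mathbf 1_F(U,X_{t_2})$. Put
\[
\beta_S(F)=(f^{z,S}\otimes q^{\mathbf R_F})\{Y_{t_2}=1\},\qquad F_S=\{u:(u,S)\in F\}.
\]

\emph{Step 1: $\beta_S(E\times2^{\N})=\Lambda_z(\mathbf 1_E)$ for every $S$ and every Borel $E\subseteq\G$.} We use a three-outcome argument of the kind that characterizes linear opinion pools \cite{mcconway}. For $u,v\in\{0,1\}^2$, let $\bQ_{uv}\in\mathcal D$ be the channel with $(Y_{t_1},Y_{t_2})=u$ if $U\in E$, and $(Y_{t_1},Y_{t_2})=v$ otherwise. Let $T_{uv}$ be the law of $(\mathbf 1\{Y_{t_1}=1\},\mathbf 1\{Y_{t_2}=1\})$ under $f^{z,S}\otimes q^{\bQ_{uv}}$.

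Considering $U\in E$ and $U\notin E$ separately shows that $\bQ_{uv}+\bQ_{vw}=\bQ_{uw}+\bQ_{vv}$. Lemma~\ref{l:aff} and {\bf CM} give
\begin{equation}\label{three}
T_{uv}+T_{vw}=T_{uw}+T_{vv},\qquad T_{vv}=\delta_v.
\end{equation}
The case $w=u$ shows that every $T_{uv}$ is carried by $\{u,v\}$. Now take $u=(1,0)$, $v=(0,1)$ and $w=(0,0)$. Evaluating \eqref{three} at the point $w$ gives $T_{vw}(w)=T_{uw}(w)$, and hence $T_{vw}(v)=T_{uw}(u)$. Since $\bQ_{vw}=\mathbf R_{E\times2^{\N}}$ and $\bQ_{uw}=\bQ_{\mathbf 1_E}$, this is the assertion.

\emph{Step 2: $\beta_S(F)=\Lambda_z(\mathbf 1_{F_S})$ for all $S$ and $F$.} For disjoint $F$ and $F'$ we have $\mathbf R_F+\mathbf R_{F'}=\mathbf R_{F\cup F'}+\mathbf R_\emptyset$. Each channel $\mathbf R_{\G\times D}$ is memoryless, so {\bf CM} gives $\beta_S(\G\times D)=\mathbf 1_D(S)$. By Lemma~\ref{l:aff}, $\beta_S$ is thus a finitely additive probability with $\beta_S(\G\times\{S\})=1$. It follows that $\beta_S(F)=\beta_S(F_S\times2^{\N})$, and Step 1 applies.

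\emph{Step 3: Construction of the medial limit.} Let $C_k$ be the set of points of $\G$ that first differ from $z$ in coordinate $k$. These sets are clopen and partition $\G\setminus\{z\}$. Define
\[
\ell(S)=\Lambda_z\big(\mathbf 1_{\bigcup_{k\in S}C_k}\big),\qquad S\subseteq\N.
\]
Then $\ell$ is nonnegative and finitely additive. By \eqref{clopen} it vanishes on singletons. Also $\ell(\N)=1$, because $\mathbf 1_{\G\setminus\{z\}}=1$ in $L^\infty(m)$.

Finally, take the Borel set $F=\bigcup_k\big(C_k\times\{S:k\in S\}\big)$. By Step 2,
\[
\ell(S)=(f^{z,S}\otimes q^{\mathbf R_F})\{Y_{t_2}=1\}\quad\text{for every }S.
\]
The right side is an iterated integral of the kernels of the one channel $\mathbf R_F$, with $S$ as a parameter. It is therefore u.m.\ in $S$, and it is Borel if those kernels are Borel.
\end{proof}

\begin{remark}(Continuous mixtures)
When $d\ge1$, no rule satisfies Jensen's inequality for continuous mixtures of channels. For $y\in\G$, obtain $\bQ^y$ from $\bQ^*$ by setting $Y_s=y$ and by replacing $Y_{t_3}$ with $0$ whenever $X_{t_1}=y$. Since $m$ has no atoms, $\int\bQ^y\,m(dy)=\bQ^*$. Let the encoder send $X_{t_1}=Y_s$, a fair bit at time $t_3$, and zeros otherwise. By {\bf CM}, $\mathbb I_{t_3}(\bP,\bQ^*)=\log2$. Under $\bQ^y$ this encoder almost surely sends the constant $X_{t_1}=y$, so $\mathbb I_{t_3}(\bP,\bQ^y)=0$ for every $y$.
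\end{remark}

\section{Construction of Affine Rules}\label{s:con}

\subsection{Conditioning by a Generalized Limit}

Embed each output alphabet in a compact metrizable space, and retract that space onto the alphabet by sending every added point to $0$. For a finite product $\mathcal Z$ of output alphabets this gives, coordinatewise, a compact space $\bar{\mathcal Z}$ and a Borel retraction $\rho:\bar{\mathcal Z}\to\mathcal Z$.

Let $\Y$ be a Polish space with a fixed refining sequence of countable Borel partitions whose mesh tends to zero. Write $[y]_k$ for the cell of $y$ in the $k$th partition. Let $\mathsf L$ be a \emph{generalized limit}, that is, a positive linear functional on bounded sequences that extends the ordinary limit.

Let $\sigma\in\mathcal M_1(\Y\times\mathcal Z)$ have first marginal $\kappa$. Call $y$ \emph{$\kappa$-regular} if $\kappa([y]_k)>0$ for all $k$. Almost every $y$ is $\kappa$-regular. At such a point put
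\[
\sigma_{y,k}=\sigma([y]_k\times\cdot\,)/\kappa([y]_k).
\]
The functional $\varphi\mapsto\mathsf L\big((\int\varphi\,d\sigma_{y,k})_k\big)$ on $C(\bar{\mathcal Z})$ is represented by a probability measure. Let $\sigma^y\in\mathcal M_1(\mathcal Z)$ be its image under $\rho$. At any other point, let $\sigma^y$ be the second marginal of $\sigma$.

\begin{lemma}\label{l:cond}
\noindent a) Outside a $\kappa$-null set that does not depend on $\mathsf L$, $\sigma^y$ is the regular conditional distribution of $\sigma$ given $y$. If $\sigma=\kappa\times\tau$, then $\sigma^y=\tau$ for every $y$.

\noindent b) The map $\sigma\mapsto\sigma^y$ commutes with deleting coordinates of $\mathcal Z$.

\noindent c) Let $\kappa=\lambda\kappa_1+(1-\lambda)\kappa_2$ with $\lambda\in[0,1]$. There are a $\kappa$-null set $N$ and a Borel function $w:\Y\to[0,1]$ with $w\kappa=\lambda\kappa_1$, such that
\[
\big(\lambda\sigma_1+(1-\lambda)\sigma_2\big)^y=w(y)\sigma_1^y+(1-w(y))\sigma_2^y
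\]
for all $y\notin N$, all $\mathsf L$, and \emph{all} $\sigma_1,\sigma_2$ with first marginals $\kappa_1,\kappa_2$.

\noindent d) If $\mathsf L$ is integration against a medial limit, then $(\sigma,y)\mapsto\sigma^y$ is u.m.
\end{lemma}
\begin{proof}
a) The partitions generate the Borel sets. Apply martingale convergence to a countable dense set of functions $\varphi$. For almost every $y$, the measures $\sigma_{y,k}$ converge weakly to the regular conditional distribution. That distribution is carried by $\mathcal Z$, where $\rho$ is the identity. For a product measure, $\sigma_{y,k}$ and the second marginal both equal $\tau$.

b) Coordinate projections are continuous and commute with $\rho$.

c) The ratios $w_k(y)=\lambda\kappa_1([y]_k)/\kappa([y]_k)$ form a bounded martingale, which converges $\kappa$-a.e.\ to a density $w$ of $\lambda\kappa_1$. Let $N$ consist of the points that are not $\kappa$-regular and the points where this convergence fails. For $y\notin N$ and $\sigma=\lambda\sigma_1+(1-\lambda)\sigma_2$,
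\[
\sigma_{y,k}=w_k(y)(\sigma_1)_{y,k}+(1-w_k(y))(\sigma_2)_{y,k}.
\]
If $y$ is not $\kappa_1$-regular, then $w_k(y)=0$ eventually and the first term is omitted; similarly for $\kappa_2$. Replacing $w_k(y)$ by $w(y)$ changes the integral of $\varphi$ by a sequence tending to zero, which $\mathsf L$ annihilates. The assertion follows by linearity.

d) Regularity of $y$ is a Borel condition on $(\sigma,y)$, and $\int\varphi\,d\sigma_{y,k}$ is a Borel function of $(\sigma,y)$. By \eqref{layer}, $\mathsf L$ is u.m.\ on $[0,1]^{\N}$. Countably many $\varphi$ generate the Borel sets of $\mathcal M_1(\bar{\mathcal Z})$, and taking images under $\rho$ is a Borel operation.
\end{proof}

The point of c) is that $N$ does not depend on $\sigma_1$ and $\sigma_2$. In the application it therefore does not depend on future inputs, and feedback cannot lead the system into it.

\subsection{Universally Measurable Kernels}

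\begin{theorem}(A medial limit gives an affine rule)\label{t:aff}
If a medial limit exists, then there is an affine rule for every sequence of Polish alphabets.
\end{theorem}
\begin{proof}
Let $\mathsf L$ be integration against the medial limit. Fix $n$, and define $K_i=K_i(\cdot|y^{i-1},x^n)\in\mathcal M_1(\Y_{i,n})$ by conditioning on one output at a time:
\[
K_0=Q_n(\cdot|x^n),\qquad K_{i+1}=(K_i)^{y_i},\quad 0\le i<n.
\]
By Lemma~\ref{l:cond} b) and consistency, the marginal of $K_i$ on $\Y_i$ is obtained by applying the same operations to $Q_i(\cdot|x^i)$. It thus depends neither on $n$ nor on $x_{i+1},\ldots,x_n$. Call it $q_i^{\bQ}(\cdot|y^{i-1},x^i)$. These kernels are u.m.\ by d). By a), $K_i=q_i^{\bQ}\otimes K_{i+1}$, so they factorize $\bQ$, and they satisfy {\bf CM}.

Let $\bQ=\lambda\bQ^1+(1-\lambda)\bQ^2$, and let $f$ be a deterministic encoder. Let $\pi_i(\cdot|y^{i-1})$ be the law of $(Y_i,\ldots,Y_n)$ generated by $f$ and $q^{\bQ}$ from the history $y^{i-1}$. Superscripts $1$ and $2$ refer to $\bQ^1$ and $\bQ^2$. We prove the following by backward induction on $i$.

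\emph{Claim.} Fix any $y^{i-1}$ and $v\in[0,1]$, and let $x^i$ be the inputs produced by $f$. If $K_i=vK_i^1+(1-v)K_i^2$ for all continuations $x_{i+1},\ldots,x_n$, then $\pi_i=v\pi_i^1+(1-v)\pi_i^2$.

For $i=n$ we have $\pi_n=K_n$. Let $i<n$. The marginals of $K_i,K_i^1,K_i^2$ on $\Y_i$ satisfy $\kappa=v\kappa_1+(1-v)\kappa_2$, and they do not depend on the continuation. So Lemma~\ref{l:cond} c) gives one set $N$ and one function $w$ such that
\[
K_{i+1}=w(y_i)K_{i+1}^1+(1-w(y_i))K_{i+1}^2
\]
for all $y_i\notin N$ and all continuations. This includes those with $x_{i+1}=f_{i+1}(y^i)$. By the induction hypothesis, the same identity holds for $\pi_{i+1}$. Since $w\kappa=v\kappa_1$ and $(1-w)\kappa=(1-v)\kappa_2$,
\[
\pi_i=\kappa\otimes\pi_{i+1}=v\,\kappa_1\otimes\pi_{i+1}^1+(1-v)\,\kappa_2\otimes\pi_{i+1}^2.
\]
This proves the claim. Take $i=0$ and $v=\lambda$, and apply Lemma~\ref{l:det} 1).
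\end{proof}

Exchanging inputs and outputs gives such factorizations for the input families as well. A medial limit therefore provides a product $\bP\otimes\bQ$ that is affine in each argument, as the proofs of convexity and concavity in \cite{cs} presuppose.

\begin{remark}(Continuous kernels are respected)
Suppose $\bQ$ has a Borel factorization $q$ in which each $q_i$ is weakly continuous in $y^{i-1}$, as under condition {\bf CB} of \cite{cs}. Then $q_{i+1}\otimes\cdots\otimes q_n$ is weakly continuous in $y_i$, so its averages over $[y_i]_k$ converge to its value at every $q_i$-regular point. By induction, $K_i=q_i\otimes\cdots\otimes q_n$ along every history all of whose outputs are regular. Under any encoder almost all histories are of this kind. Hence the rule of Theorem~\ref{t:aff} satisfies $p\otimes q^{\bQ}=p\otimes q$ for every $p$.
\end{remark}

\subsection{Borel Kernels}

With only one critical time, the generalized limit may depend on the critical input. Under CH this freedom suffices to keep all kernels Borel.

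\begin{theorem}(One critical time)\label{t:ch}
If $d=1$ and CH holds, then there is an affine Borel rule.
\end{theorem}
\begin{proof}
See Appendix~\ref{a:ch}.
\end{proof}

\section{Conclusion}

On uncountable alphabets, concavity and convexity of directed information have different status. Concavity in the input family holds however the kernels are chosen. If memoryless channels keep their memoryless kernels, convexity in the channel is impossible with Borel kernels, and is attainable with universally measurable kernels exactly when a medial limit exists. We have not determined whether Part C of Theorem~\ref{t:main} remains true without {\bf CM}, or whether a medial limit is necessary for a convex rule when $d=1$.

\appendices

\section{Background Material}\label{a:back}

\noindent{\bf Universal Measurability.}
A map between Polish spaces is u.m.\ if it is measurable for the completion of every Borel probability on its domain. We use the following facts \cite[Chapter 7]{bs}. Compositions of u.m.\ maps are u.m., and so are integrals of nonnegative u.m.\ functions against u.m.\ kernels. A sequence of u.m.\ kernels defines a unique joint law. A u.m.\ kernel agrees with a Borel kernel almost everywhere for any given measure. A Borel kernel with values on a product space has a jointly Borel disintegration, which gives the existence of Borel factorizations. For the Borel isomorphism theorems and the topological zero-one law, see \cite{kechris}.

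\medskip\noindent{\bf Medial Limits.}
Following \cite{larson}, a medial limit is a u.m.\ function $\ell:2^{\N}\to[0,1]$ that is finitely additive, vanishes on singletons, and satisfies $\ell(\N)=1$. Integration against $\ell$ is a generalized limit. It is u.m.\ on $[0,1]^{\N}$, because
\begin{equation}\label{layer}
\mathsf L(a)=\lim_{J\to\infty}\frac1J\sum_{r=1}^J\ell\{k:a_k\ge r/J\}.
\end{equation}

\begin{theorem}(Mokobodzki \cite{meyer}; Larson \cite{larson})\label{t:ml}
CH implies that a medial limit exists. If ZFC is consistent, then so is ZFC together with the statement that no medial limit exists.
\end{theorem}

The first assertion was obtained independently by Christensen; see \cite{larson}. By G\"odel's theorem, CH is consistent with ZFC. The next fact is well known.

\begin{lemma}\label{l:noborel}
No medial limit is a Borel function.
\end{lemma}
\begin{proof}
A medial limit is invariant under finite changes of $S$. If it is Borel, the topological zero-one law makes it equal to a constant $c$ on a comeager set. Complementation is a homeomorphism, so $c=1-c$. The maps sending $(S,S')$ to $S$, to $S\cap S'$ and to $S\setminus S'$ are continuous and open. Hence some pair is sent into the comeager set by all three, which gives $c=2c$. These two equations are incompatible.
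\end{proof}

\noindent{\bf Linear Liftings.}
A \emph{Borel linear lifting} for a Borel probability $m$ is a positive linear map from $L^\infty(m)$ to the bounded Borel functions that sends $1$ to $1$ and each class to one of its representatives.

\begin{theorem}(Burke and Shelah \cite{burke})\label{t:bs}
If ZFC is consistent, then so is ZFC together with the statement that Lebesgue measure on $[0,1]$ has no Borel linear lifting.
\end{theorem}

\section{Proof of Theorem~\ref{t:concave}}\label{a:concave}

Let $p$ and $p'$ factorize $\bP$. If both values are infinite there is nothing to prove, so suppose $I_n(p,q)<\infty$. For $i\le n$, consider the u.m.\ set of histories at which $p_i\ne p_i'$. By the analogue of \eqref{ae}, its section at each fixed output sequence is null for $P_n(\cdot|y^{n-1})$. The set is thus null for $P_n\otimes\nu_n$. Finiteness of \eqref{kl} implies absolute continuity, so it is null for $p\otimes q$ as well. By induction on time, $p'\otimes q$ and $p\otimes q$ agree up to time $n$. Hence $I_n(p',q)=I_n(p,q)$.

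For concavity, take Borel factorizations $p^1,p^2$ of $\bP^1,\bP^2$, and let $\lambda\in(0,1)$. Put $\bar p_i=(p_i^1+p_i^2)/2$. Choose jointly Borel densities, and define
\[
L_i^r=\prod_{l=0}^i\frac{dp_l^r}{d\bar p_l}\quad(r=1,2),\qquad L_i=\lambda L_i^1+(1-\lambda)L_i^2,
\]
with empty products equal to one. Let
\[
p_i=w_ip_i^1+(1-w_i)p_i^2,\qquad w_i=\lambda L_{i-1}^1/L_{i-1},
\]
where $0/0=0$. Wherever $L_{i-1}>0$, the density of $p_i$ with respect to $\bar p_i$ is $L_i/L_{i-1}$. The product of these densities telescopes to $L_n$. Therefore
\[
p\otimes q=\lambda\,p^1\otimes q+(1-\lambda)\,p^2\otimes q\quad\text{for every }q.
\]
Taking the $q_i$ to be constant point masses shows that $p$ factorizes $\lambda\bP^1+(1-\lambda)\bP^2$. For the given $q$ and fixed $V_i$, each expectation in \eqref{var} is affine in the joint law. Minimizing over the $V_i$ gives $I_n(p,q)\ge\lambda I_n(p^1,q)+(1-\lambda)I_n(p^2,q)$.\qed

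\section{Proof of Theorem~\ref{t:ch}}\label{a:ch}

Let $j$ be the critical time, and write $h=(x^j,y^{j-1})$ for a point of $\mathcal H=\X_{0,j}\times\Y_{0,j-1}$. Every $\X_i$ with $i>j$ is countable.

\emph{Step 1: A field of ultrafilters.} We construct free ultrafilters $\mathcal U_h$ on $\N$ such that $h\mapsto\lim_{\mathcal U_h}\varphi_k(h)$ is Borel for every uniformly bounded sequence of Borel functions $\varphi_k$. The construction is Rudin's recursion for P-points \cite{rudin}, carried out with a Borel parameter.

By CH, list all Borel maps $\mathcal H\to2^{\N}$ as $A_\alpha$, $\alpha<\omega_1$. We define Borel maps $B_\alpha$ with infinite values such that, for every $h$, the set $B_\alpha(h)\setminus B_\beta(h)$ is finite for $\beta<\alpha$, and $B_\alpha(h)$ is contained in or disjoint from $A_\alpha(h)$.

At stage $\alpha>0$, list the earlier indices as $\beta_1,\beta_2,\ldots$, with repetitions if necessary. Put $k_0=0$, and let $k_r(h)$ be the least element exceeding $k_{r-1}(h)$ of the infinite set $B_{\beta_1}(h)\cap\cdots\cap B_{\beta_r}(h)$. Put $B(h)=\{k_r(h):r\ge1\}$. At stage $0$ put $B(h)=\N$. Let $B_\alpha(h)$ be $B(h)\cap A_\alpha(h)$ if this set is infinite, and $B(h)\setminus A_\alpha(h)$ otherwise. All these operations are Borel.

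Let $\mathcal U_h$ consist of the sets that contain all but finitely many points of some $B_\alpha(h)$. It is a free ultrafilter, because the constant maps occur among the $A_\alpha$. For each $\alpha$, the set
\[
\{h:A_\alpha(h)\in\mathcal U_h\}=\{h:B_\alpha(h)\subseteq A_\alpha(h)\}
\]
is Borel. Hence so is the function
\[
\lim\nolimits_{\mathcal U_h}\varphi_k(h)=\sup\big\{r\in\mathbb Q:\{k:\varphi_k(h)>r\}\in\mathcal U_h\big\}.
\]

\emph{Step 2: The rule.} Use the conditioning of Section~\ref{s:con} with $\Y=\Y_{0,j-1}$ and $\mathsf L=\lim_{\mathcal U_h}$. For $n\ge j$ define
\[
K_n(\cdot|h,x_{j+1},\ldots,x_n)=\big(Q_n(\cdot|x^n)\big)^{y^{j-1}}\in\mathcal M_1(\Y_{j,n}).
\]
By Step 1 this is Borel in $h$, and the remaining arguments range over a countable set. The ultrafilter does not depend on $n$ or on the later inputs. So by Lemma~\ref{l:cond} b), $\mathbf K=\{K_n\}$ is a channel that starts at time $j$ and has first input $h$.

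Let $q^{\bQ}$ consist of a Borel factorization of $\{Q_n\}_{n<j}$, followed by a Borel factorization of $\mathbf K$. By Lemma~\ref{l:cond} a), it factorizes $\bQ$. If $\bQ$ is memoryless, the same part shows that we may choose the memoryless kernels, and we do so. Thus {\bf CM} holds.

\emph{Step 3: Affinity.} Let $\bQ=\lambda\bQ^1+(1-\lambda)\bQ^2$, and let $f$ be deterministic. Every $f_i$ with $i\ne j$ has countable range. By \eqref{count}, the law of $Y^{j-1}$ is the countable sum of the restrictions of $Q_{j-1}(\cdot|x^{j-1})$ to the sets $D(x^{j-1})$. The value $y^{j-1}$ determines $h$. By \eqref{count} applied to $\mathbf K$, the law of the later outputs given $y^{j-1}$ is a linear function of $\mathbf K(\cdot|h,\cdot)$, and this function depends only on $f$ and $y^{j-1}$.

Fix $x^{j-1}$. By Lemma~\ref{l:cond} c), outside one $Q_{j-1}(\cdot|x^{j-1})$-null set we have
\[
\mathbf K=w(y^{j-1})\mathbf K^1+(1-w(y^{j-1}))\mathbf K^2\quad\text{for all }x_j,x_{j+1},\ldots,
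\]
where $wQ_{j-1}=\lambda Q^1_{j-1}$ and $(1-w)Q_{j-1}=(1-\lambda)Q^2_{j-1}$. Integrate over $D(x^{j-1})$ and sum over $x^{j-1}$. The output law for $\bQ$ is then the corresponding mixture of the output laws for $\bQ^1$ and $\bQ^2$. Lemma~\ref{l:det} 1) completes the proof.\qed

\begin{thebibliography}{99}
\bibitem{marko} H. Marko, ``The bidirectional communication theory---a generalization of information theory,'' \emph{IEEE Trans. Commun.}, vol. 21, no. 12, pp. 1345--1351, 1973.
\bibitem{massey} J. L. Massey, ``Causality, feedback and directed information,'' in \emph{Proc. Int. Symp. Inf. Theory Appl.}, 1990, pp. 303--305.
\bibitem{tm} S. Tatikonda and S. Mitter, ``The capacity of channels with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 1, pp. 323--349, 2009.
\bibitem{paw} H. H. Permuter, H. Asnani, and T. Weissman, ``Capacity of a POST channel with and without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 10, pp. 6041--6057, 2014.
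\bibitem{cs} C. D. Charalambous and P. A. Stavrou, ``Directed information on abstract spaces: Properties and variational equalities,'' arXiv:1302.3971.
\bibitem{tsur} D. Tsur, O. Sabag, N. Kashyap, H. Permuter, and G. Kramer, ``Directed information: Estimation, optimization and applications in communications and causality,'' arXiv:2602.09711, 2026.
\bibitem{gr} R. D. Gill and J. M. Robins, ``Causal inference for complex longitudinal data: The continuous case,'' \emph{Ann. Statist.}, vol. 29, no. 6, pp. 1785--1811, 2001.
\bibitem{ss} D. Stein and M. Sz\'eles, ``Combs, causality and contractions in atomic Markov categories,'' arXiv:2404.02017, 2024.
\bibitem{meyer} P.-A. Meyer, ``Limites m\'ediales, d'apr\`es Mokobodzki,'' in \emph{S\'eminaire de Probabilit\'es VII}, Lecture Notes in Math., vol. 321. Springer, 1973, pp. 198--204.
\bibitem{larson} P. B. Larson, ``The filter dichotomy and medial limits,'' \emph{J. Math. Logic}, vol. 9, no. 2, pp. 159--165, 2009.
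\bibitem{it} A. Ionescu Tulcea and C. Ionescu Tulcea, \emph{Topics in the Theory of Lifting}. Springer, 1969.
\bibitem{nutz} M. Nutz, ``Pathwise construction of stochastic integrals,'' \emph{Electron. Commun. Probab.}, vol. 17, no. 24, 2012.
\bibitem{mcconway} K. J. McConway, ``Marginalization and linear opinion pools,'' \emph{J. Amer. Statist. Assoc.}, vol. 76, pp. 410--414, 1981.
\bibitem{bs} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.
\bibitem{kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.
\bibitem{burke} M. R. Burke and S. Shelah, ``Linear liftings for non-complete probability spaces,'' \emph{Israel J. Math.}, vol. 79, pp. 289--296, 1992.
\bibitem{rudin} W. Rudin, ``Homogeneity problems in the theory of \v{C}ech compactifications,'' \emph{Duke Math. J.}, vol. 23, pp. 409--419, 1956.
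\end{thebibliography}
\end{document}
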